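# Maxbias curves of regression estimators based on arbitrary scale estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every scale estimator defines a regression estimator, by minimizing the scale of the residuals. This paper asks how small the maxbias of such an estimator can be, at the model with normal carriers and normal errors. The scale is only required to be finite, affine equivariant, and not to implode at the given fraction of contamination $\varepsilon<1/2$. No monotonicity or continuity is assumed. The maxbias is shown to be at least $\frac14\sqrt{\varepsilon/(1-\varepsilon)}$. More generally, no such scale improves on the best Least Median of Squares type estimator by more than a factor which is independent of $\varepsilon$ and of the dimension. As $\varepsilon$ tends to $1/2$, the largest possible improvement tends to exactly a factor 2. It is approached by an explicit family of scales depending on $\varepsilon$.

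**Key words:** Least Median of Squares, Maxbias curve, Minimax bias, Regression, Scale estimation

**AMS subject classifications:** 62F35, 62J05

## 1 Introduction

Many regression estimators are obtained by making the residuals as little dispersed as possible. In the model $Y=\gamma+\beta^tX+e$, an affine equivariant scale estimator $S$ yields the slope estimator

$$\hat\beta_S=\operatorname*{argmin}_b\,S(Y-b^tX).\tag{1.1}$$

The standard deviation gives least squares. The scale $\mathrm{MVE}_\alpha$, which is the length of the shortest interval of mass $1-\alpha$, gives the Least Median of Squares estimator $\mathrm{LMS}_\alpha$. The smallest standard deviation over such an interval gives the Least Trimmed Squares estimator (Rousseeuw 1984). Other examples are S-estimators (Rousseeuw and Yohai 1984) and generalized S-estimators (Croux et al. 1994).

In their study of scales based on subranges, Croux and Haesbroeck (2001) combine the explosion maxbias $B^+$ and the implosion maxbias $B^-$ of a scale into the *regression global maxbias curve*

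$$B_2(\varepsilon;S)=\sqrt{\left(\frac{B^+(\varepsilon;S)}{B^-(\varepsilon;S)}\right)^2-1}.\tag{1.2}$$

Referring to Berrendero and Romo (1998), they note that (1.2) is the maxbias curve of $\hat\beta_S$ at the normal model, provided that $S$ meets certain conditions. They also warn that the worst contamination for a scale need not lie at infinity. These two remarks suggest a question. The usual way to reach (1.2) is through remote leverage points, so a scale which is not inflated by remote points may escape from this formula. *How small can the maxbias of (1.1) be made, when the scale is completely free?*

The answer is known under monotonicity. For regression through the origin with elliptical carriers, Martin et al. (1989) showed that a least quantile estimator has minimax bias among M-estimators with general scale. Yohai and Zamar (1993) extended this to the residual admissible estimators, which never prefer a fit with stochastically larger absolute residuals. Berrendero and Zamar (2001) and Berrendero et al. (2007) also work with monotone criteria. In these classes the maxbias is of order $\sqrt\varepsilon$ at least. Lower bounds which hold for all estimators (He and Simpson 1993) are only of order $\varepsilon$, and this order is reached by projection estimators (Maronna and Yohai 1993). It is therefore not clear whether the loss is due to monotonicity or to the principle (1.1) itself.

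This paper shows that, at the normal model, it is due to the principle. Among scales which do not implode, the smallest maxbias is determined up to an absolute constant for all $\varepsilon<1/2$, and with the exact constant as $\varepsilon\uparrow1/2$.

Section 2 gives the definitions, the lower bounds, and a family of scales for which the bound near $1/2$ is approached. Section 3 compares the results with the maxbias of known estimators, and Section 4 concludes. All proofs are in the Appendix.

## 2 Maxbias curves

### 2.1 Definition

Write $\Phi$ and $\phi$ for the standard normal distribution and density, and $\phi_\sigma$ for the density of $N(0,\sigma^2)$. If $Z\sim P$, the distribution of $cZ$ is denoted by $c\circ P$. Throughout, $0<\varepsilon<1/2$.

A *scale functional* $S$ assigns a number in $[0,\infty)$ to each distribution on the line, in such a way that $S(cZ+d)=|c|S(Z)$. Its explosion and implosion maxbias, $B^+(\varepsilon;S)$ and $B^-(\varepsilon;S)$, are the supremum and the infimum of $S$ over

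$$\mathcal F_\varepsilon=\{(1-\varepsilon)\Phi+\varepsilon H;\ H\text{ any distribution}\}.$$

The class to be studied is

$$\mathcal S_\varepsilon=\{S;\ S\text{ is a scale functional and }B^-(\varepsilon;S)>0\}.$$

Consistency factors are omitted, since they do not affect (1.1).

The carriers $X\in\mathbb R^p$ and the error are supposed to be independent and normal. By equivariance, the model distribution of $(X,Y)$ may be taken to be $F_0=N(0,I_{p+1})$, so that the true slope is zero. Let $\mathcal G_\varepsilon$ be the set of all $G=(1-\varepsilon)F_0+\varepsilon H$, with $H$ a distribution on $\mathbb R^{p+1}$. Denote by $G_b$ the distribution of $Y-b^tX$ under $G$. At the model it is $N(0,\sigma_b^2)$, where

$$\sigma_b=(1+\|b\|^2)^{1/2}.$$

For an arbitrary scale, the minimum in (1.1) need not be attained or unique. The *regression maxbias* $B_R(\varepsilon;S)$ is therefore defined as the supremum of $\limsup_n\|b_n\|$ over all $G\in\mathcal G_\varepsilon$ and all sequences with $S(G_{b_n})\to\inf_bS(G_b)$.

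The lower bounds will not depend on this convention. Say that $\hat\beta_S$ *can be forced beyond* $r$ if there exist $G\in\mathcal G_\varepsilon$ and $b^*\in\mathbb R^p$ with

$$S(G_{b^*})<\inf_{\|b\|\le r}S(G_b).\tag{2.1}$$

The bias at $G$ is then at least $r$ however ties are resolved, and in particular $B_R(\varepsilon;S)\ge r$.

The two quantities to be compared are

$$B_{\min}(\varepsilon)=\inf_{S\in\mathcal S_\varepsilon}B_R(\varepsilon;S)\qquad\text{and}\qquad B_{\rm LMS}(\varepsilon)=\inf_{\varepsilon<\alpha\le1/2}B_2(\varepsilon;\mathrm{MVE}_\alpha).$$

The second is the minimax bias of Martin et al. (1989) and Yohai and Zamar (1993) at the normal model. To describe the behavior near $1/2$, put

$$m=\frac{1-2\varepsilon}{1-\varepsilon}\qquad\text{and}\qquad\rho=\rho(\varepsilon)=\frac{2\phi(0)\sqrt{2\ln(1/m)}}{m}.\tag{2.2}$$

The first lemma collects some standard facts.

**Lemma 1.** *For every $S\in\mathcal S_\varepsilon$ one has $B_R(\varepsilon;S)\le B_2(\varepsilon;S)$, and hence $B_{\min}(\varepsilon)\le B_{\rm LMS}(\varepsilon)$. Moreover, $B_{\rm LMS}(\varepsilon)\sim\sqrt{\varepsilon/\phi(1)}$ as $\varepsilon\downarrow0$, and $B_{\rm LMS}(\varepsilon)\sim\rho(\varepsilon)$ as $\varepsilon\uparrow1/2$.*

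### 2.2 Lower bounds for arbitrary scales

Since Huber (1964), lower bounds on the bias have been obtained from a distribution which belongs to the neighborhoods of two different models (see also Donoho and Liu 1988). Here this idea is applied to the residual distributions instead of to $G$. As nothing is known about how $S$ compares distributions of different shapes, a whole family of shapes is needed, and this family has to reproduce itself.

**Lemma 2.** *Let $S$ be a scale functional and $\mathcal A$ a nonempty family of distributions with $\inf_{\mathcal A}S>0$. Let $r>0$ and $\lambda>1$. Suppose that for every $P\in\mathcal A$ there exist $G\in\mathcal G_\varepsilon$, $b^*\in\mathbb R^p$ and $c^*>0$ such that*

- *(a) $G_{b^*}=c^*\circ P$;*
- *(b) whenever $\|b\|\le r$, one has $G_b=c_b\circ P_b$ for some $P_b\in\mathcal A$ and some $c_b\ge\lambda c^*$.*

*Then $\hat\beta_S$ can be forced beyond $r$.*

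A family defined by a bound on the second moment of the contamination gives the first result.

**Proposition 1.** *For every $p\ge1$, every $0<\varepsilon<1/2$ and every $S\in\mathcal S_\varepsilon$, the estimator $\hat\beta_S$ can be forced beyond*

$$\frac14\sqrt{\frac{\varepsilon}{1-\varepsilon}}.$$

Near $1/2$ a more delicate family is used. Its members have densities $(1-\varepsilon)(\phi+\phi_a+\nu)$, where $a<1$ and $\nu$ is a small signed correction. At the wrong slope $b^*$, the wide normal component comes from the good observations. At all slopes with $\|b\|\le r$, it comes from the contamination. The main work is to keep $\nu$ under control when the two components exchange their roles.

**Proposition 2.** *For every $0<\delta\le1/10$ there exists $\varepsilon_\delta<1/2$, depending on $\delta$ only, with the following property. For every $p\ge1$, every $\varepsilon_\delta<\varepsilon<1/2$ and every $S\in\mathcal S_\varepsilon$, the estimator $\hat\beta_S$ can be forced beyond*

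$$\frac{1-6\delta}{2+2\delta}\,\rho(\varepsilon).$$

### 2.3 A scale with almost minimal maxbias near the breakdown point

The constant $1/2$ suggested by Proposition 2 is the right one. To see this, two scales are combined. For $c\ge2$, the first is the S-scale with truncated quadratic loss,

$$M_c(P)=\inf\left\{s>0;\ E_P\min\big((Z-\mu)^2,c^2s^2\big)\le s^2/2\ \text{ for some }\mu\right\}.$$

For the second, call $(\mu,\sigma)$ *adequate* for $P$ if

$$P(I)\ge(1-\varepsilon)\,N(\mu,\sigma^2)(I)-m^2\qquad\text{for every interval }I,\tag{2.3}$$

in the spirit of Davies (1995). The tolerance $m^2$ allows discrete distributions to have adequate pairs. Let $\Sigma_\varepsilon(P)$ be the supremum of $\sigma$ over the adequate pairs, with $\Sigma_\varepsilon(P)=\infty$ if there are none. Define

$$S_{\varepsilon,c}(P)=\min\big(M_c(P),\,3\Sigma_\varepsilon(P)\big).\tag{2.4}$$

Finally, let $\kappa_c=\int_{-z}^zx^2\phi(x)\,dx$ with $z=\Phi^{-1}(1-c^{-2})$. Note that $\kappa_c\uparrow1$ as $c\to\infty$.

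**Proposition 3.** *For every $c\ge2$, the functional $S_{\varepsilon,c}$ belongs to $\mathcal S_\varepsilon$ and, uniformly in $p$,*

$$\limsup_{\varepsilon\uparrow1/2}\frac{B_R(\varepsilon;S_{\varepsilon,c})}{\rho(\varepsilon)}\le\frac1{2\sqrt{\kappa_c}}.$$

Together with Lemma 1, the three propositions answer the question of the introduction.

**Corollary.** *At the normal model there is an absolute constant $c_0>0$ such that, for all $p\ge1$ and $0<\varepsilon<1/2$,*

$$c_0\,B_{\rm LMS}(\varepsilon)\le B_{\min}(\varepsilon)\le B_{\rm LMS}(\varepsilon).$$

*Moreover,*

$$\lim_{\varepsilon\uparrow1/2}\frac{B_{\min}(\varepsilon)}{B_{\rm LMS}(\varepsilon)}=\frac12.$$

## 3 Comparison of the bias behavior

The proofs of Propositions 1 and 2 use equivariance only in the form $S(cZ)=cS(Z)$ for $c>0$. The lower bounds therefore also apply to regression through the origin. In that setting, for $p=1$, a simple benchmark is the median of the ratios $Y/X$. Since $Y/X$ is standard Cauchy at the model, its maxbias equals $\tan\big(\pi\varepsilon/(2-2\varepsilon)\big)$. Table 1 lists the leading terms at both ends of the maxbias curves.

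**Table 1.** Leading term of the maxbias at the normal model, with $m$ and $\rho$ as in (2.2)

| Estimator | $\varepsilon\downarrow0$ | $\varepsilon\uparrow1/2$ |
|---|---|---|
| $\mathrm{LMS}_{0.5}$ | $2.16\sqrt\varepsilon$ | $2\rho$ |
| $\mathrm{LMS}_\alpha$, best $\alpha$ for each $\varepsilon$ | $2.03\sqrt\varepsilon$ | $\rho$ |
| Infimum over $\mathcal S_\varepsilon$ | between $0.25\sqrt\varepsilon$ and $2.04\sqrt\varepsilon$ | $\rho/2$ |
| Median of $Y/X$ ($p=1$, no intercept) | $1.57\,\varepsilon$ | $2/(\pi m)$ |

For small $\varepsilon$, the maxbias curve of $\hat\beta_S$ has infinite slope at the origin whenever $S$ has a positive implosion breakdown point. A finite gross-error sensitivity, in the sense of this slope, can thus not be obtained by redesigning the scale.

Near $1/2$, the loss with respect to the median of ratios is of order $\sqrt{\ln(1/m)}$. For $\mathrm{LMS}_\alpha$ this factor comes from the explosion of the scale under remote outliers, so one might expect that a redescending scale removes it. By Proposition 2 it does not. Minimizing a scale therefore costs an unbounded factor at both ends of the curve.

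The gain in Proposition 3 cannot be seen from the curve $B_2$. Indeed, if $\int\min(\phi,\phi_\tau)\ge m$, then $(1-\varepsilon)\max(\phi,\phi_\tau)$ can be completed to a distribution $P$, and $B^+\ge S(P)\ge\tau B^-$. Since $\phi\ge\phi_\tau$ for $|x|\le\sqrt{2\ln\tau}$, one can take $\tau=(1-o(1))\rho$ as $\varepsilon\uparrow1/2$. Hence $B_2(\varepsilon;S)\ge(1-o(1))\rho$ for every $S\in\mathcal S_\varepsilon$. For the scale (2.4) with $c$ large and $\varepsilon$ near $1/2$, formula (1.2) thus overstates the true maxbias by a factor of nearly 2 or more.

## 4 Conclusion

At the normal model, the order of magnitude of the minimax bias found by Martin et al. (1989) and Yohai and Zamar (1993) does not depend on monotonicity. It is the same over all finite scale functionals which do not implode. Near the maximal breakdown point, the complete freedom in the choice of the scale is worth exactly a factor 2.

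Some questions remain open. The constant $1/4$ in Proposition 1 is not optimal, and the best constant for small $\varepsilon$ has not been determined. The constant $c_0$ of the Corollary has not been made explicit. Finally, the scale (2.4) depends on $\varepsilon$ and serves to show sharpness; it is not proposed for practical use.

## 5 Appendix

*Proof of Lemma 1:* For $G\in\mathcal G_\varepsilon$ one has $S(G_b)\ge\sigma_bB^-$ and $S(G_0)\le B^+$. A minimizing sequence therefore satisfies $\limsup\sigma_{b_n}\le B^+/B^-$, which is the first claim.

Let $Z\sim\Phi$ and $\varepsilon<\alpha\le1/2$. By Martin and Zamar (1993), see also Croux and Haesbroeck (2001, Proposition 3), the scale $\mathrm{MVE}_\alpha$ has $B^+/B^-=t/u$, where

$$P(|Z|>t)=\frac{\alpha-\varepsilon}{1-\varepsilon},\qquad P(|Z|\le u)=\frac{1-\alpha-\varepsilon}{1-\varepsilon}.$$

Since $x\phi(x)\le\phi(1)$,

$$\frac{\varepsilon}{1-\varepsilon}=2\int_u^t\phi(x)\,dx\le2\phi(1)\ln(t/u)\le\phi(1)\big((t/u)^2-1\big).$$

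As $\varepsilon\downarrow0$, both inequalities are asymptotic equalities for the choice $u=1$.

The two probabilities above add up to $m$. As $\varepsilon\uparrow1/2$, this gives $t\ge(1-o(1))\sqrt{2\ln(1/m)}$ and $u\le(1+o(1))m/(2\phi(0))$. Both are asymptotic equalities for the choice $P(|Z|>t)=m/\ln(1/m)$. $\square$

*Proof of Lemma 2:* Let $i=\inf_{\mathcal A}S$, so that $0<i<\infty$, and choose $P\in\mathcal A$ with $S(P)<\lambda i$. For the corresponding $G$,

$$S(G_{b^*})=c^*S(P)<\lambda c^*i\le\inf_{\|b\|\le r}S(G_b).\qquad\square$$

The next two proofs use the same construction. Let $T>0$, let $b^*=(T,0,\dots,0)^t$, and write $\sigma_T=\sigma_{b^*}$. Let $K$ be a measure of total mass $\varepsilon/(1-\varepsilon)=1-m$ on pairs $(w,y)\in\mathbb R^2$. Give the pair $(w,y)$ the response $y$ and the carrier $\big((y-\sigma_Tw)/T,0,\dots,0\big)^t$. This turns $K$ into a measure $\tilde K$ on $\mathbb R^{p+1}$, and

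$$G=(1-\varepsilon)(F_0+\tilde K)\in\mathcal G_\varepsilon.$$

The residual of the pair $(w,y)$ at the slope $b$ equals

$$(1-s)y+s\sigma_Tw,\qquad\text{where }s=b_1/T.\tag{5.1}$$

In particular, if $K_w$ is the marginal of $w$, then

$$G_{b^*}=\sigma_T\circ\big((1-\varepsilon)(\Phi+K_w)\big).\tag{5.2}$$

*Proof of Proposition 1:* Put

$$\bar\varepsilon=\frac{\varepsilon}{1-\varepsilon},\qquad r=\tfrac14\sqrt{\bar\varepsilon},\qquad T=3r,\qquad\tau^2=1+\tfrac23\bar\varepsilon.$$

Then $\sigma_T^2=1+\frac9{16}\bar\varepsilon<\tau^2$. Let $\mathcal A$ consist of all $P=(1-\varepsilon)\Phi+\varepsilon H$ where $H$ has mean zero and second moment at most 8. Since $\mathcal A\subset\mathcal F_\varepsilon$, one has $\inf_{\mathcal A}S>0$.

Given $P\in\mathcal A$, take $K=\bar\varepsilon\,H\otimes N(0,4\tau^2)$. By (5.2), $G_{b^*}=\sigma_T\circ P$.

Let $\|b\|\le r$, so that $|s|\le1/3$. Under the normalized measure $K/\bar\varepsilon$, the residual (5.1) divided by $\tau$ has the form $R=vZ+\eta W$. Here $Z\sim\Phi$ and $W\sim H$ are independent, $v=2(1-s)\in[4/3,8/3]$ and $|\eta|\le1/3$. By Jensen's inequality, the density of $R$ satisfies

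$$f_R(x)=\phi_v(x)\,E\exp\left(\frac{x\eta W}{v^2}-\frac{\eta^2W^2}{2v^2}\right)\ge\phi_v(x)\exp\left(-\frac{4\eta^2}{v^2}\right)\ge e^{-1/4}\phi_v(x).\tag{5.3}$$

Let $\sigma=\sigma_b/\tau$, which lies in $[1/\tau,1)$. Then

$$\frac{\phi_\sigma(x)}{\phi(x)}\ge\exp\left(-\frac{x^2(\tau^2-1)}2\right)\ge1-\frac{\bar\varepsilon x^2}3.\tag{5.4}$$

Furthermore,

$$\sup_x\frac{x^2\phi(x)}{\phi_v(x)}=\frac2e\cdot\frac{v^3}{v^2-1}\le\frac2e\cdot\frac{512}{165}<2.29<3e^{-1/4},\tag{5.5}$$

because $v^3/(v^2-1)$ is convex for $v>1$ and equals $64/21$ and $512/165$ at the endpoints of $[4/3,8/3]$.

Relations (5.3)–(5.5) give $\phi-\phi_\sigma\le\bar\varepsilon f_R$. Hence $f_R+(\phi_\sigma-\phi)/\bar\varepsilon$ is the density of a distribution $H_b$, and

$$G_b=\tau\circ\big((1-\varepsilon)\Phi+\varepsilon H_b\big).$$

The mean of $H_b$ is zero. As $\sigma<1$, its second moment is at most $ER^2\le64/9+8/9=8$. So Lemma 2 applies with $\lambda=\tau/\sigma_T$. $\square$

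*Proof of Proposition 2:* In this proof, constants depend on $\delta$ only. All statements are meant for $\varepsilon$ sufficiently close to $1/2$, and the $o(\cdot)$ and $O(\cdot)$ terms are uniform in everything except $\delta$. Put

$$D=(1-6\delta)\rho,\qquad r=\frac D{2+2\delta},\qquad t=(1-\delta)\sqrt{2\ln(1/m)},$$

$$\bar a=\frac1{1+\delta},\qquad a_0=\frac{\delta^2}6,\qquad\gamma=\frac1{1+\delta/3}.$$

Note that $\gamma>\bar a$, that $D\to\infty$, and that $t/D=O(m)$.

*Step 1: a normal contamination.* For $0<a\le\bar a$, let $T=D/(1+a)$. With $Z_1,Z_2$ independent and standard normal, define

$$W=aZ_1,\qquad\xi=\begin{cases}(1+\delta)Z_1+\delta Z_2&\text{if }a\ge a_0,\\(1+\delta)Z_2&\text{if }a<a_0,\end{cases}\qquad Y=\sigma_TW+T\xi.$$

The residual (5.1) of $(W,Y)$ is $R_b=\sigma_TW+(T-b_1)\xi$. Denote its standard deviation by $V_b$.

From now on $\|b\|\le r$. Since $T\ge D/2=(1+\delta)r$, one has $|s|\le\bar a$ and $T-b_1\ge\delta r$. Then

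$$D-b_1+\delta^2r/2\le V_b\le(1+2\delta)(D-b_1)+1.\tag{5.6}$$

The upper bound follows from the triangle inequality. For the lower bound, use the coefficient of $Z_1$ in $R_b$ if $a\ge a_0$. If $a<a_0$, use the coefficient of $Z_2$ together with $aT\le\delta^2r/2$.

From (5.6) one gets $D/2\le V_b\le2D$, $V_0\ge D$ and $V_b\ge(1+2\delta)r$. Consequently

$$a':=\sigma_b/V_b\le\bar a.$$

Since $V_b+\sigma_b\ge D+\delta^2r/2$ and $(1+a)\sigma_T\le D+2$, there is a constant $\lambda>1$ with

$$(1+a')V_b\ge\lambda(1+a)\sigma_T.\tag{5.7}$$

In the coordinates $(w,u)=(w,y/D)$, the residual (5.1) divided by $V_b$ equals $\eta w+du$, where

$$|\eta|=\frac{|b_1|\sigma_T}{TV_b}\le a',\qquad d=\frac{(1-s)D}{V_b}\in[\delta/3,4].\tag{5.8}$$

The density of $(W,Y/D)$ has the form $n(w,u)=\phi_a(w)\phi_g(u-kw)$, with $\delta/2\le g\le2$ and $0\le k\le2+2/a_0$.

*Step 2: the family $\mathcal A$.* Let $q$ be the probability density proportional to $(\phi_g(u)-\phi_g(Q))_+$. The constant $Q\ge1$ is chosen so large that $\gamma q\le\phi_g$ for all $g\le2$. The density $q$ vanishes outside $[-Q,Q]$, and its supremum and Lipschitz constant are bounded by constants. Let $q^*$ be the uniform density on $[-2Q,2Q]$, and put

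$$L=\frac{8Q}{1-\bar a},\qquad C_0=\frac{6L}{1-\bar a}.$$

There is a constant $A$ such that $\phi_g(u-kw)\ge e^{-A|w|}\phi_g(u)$ for $|w|\le L$ and $|u|\le Q$. With $\ell_a(w)=\gamma e^{-A|w|}\phi_a(w)$, this gives

$$\ell_a(w)q(u)\le n(w,u)\qquad\text{for }|w|\le L\text{ and all }u.\tag{5.9}$$

For an integrable function $\nu$ with compact support, let $\nu^-$ be its negative part. Let $\|\nu\|_*$ be the supremum of $|\int\psi\nu|$ over all 1-Lipschitz functions $\psi$ with $\psi(0)=0$. Call the pair $(a,\nu)$ *admissible* if $0<a\le\bar a$ and

- (i) $\nu$ vanishes outside $[-L,L]$ and $\int\nu=-m$;
- (ii) $\|\nu\|_*\le C_0m$;
- (iii) $\int\nu^-\le\sqrt m$;
- (iv) $\nu\ge-\ell_a$.

An example is $a=\bar a$, $\nu=-\frac m2I_{[-1,1]}$. For an admissible pair, $(1-\varepsilon)(\phi+\phi_a+\nu)$ is the density of a distribution $P_{a,\nu}\in\mathcal F_\varepsilon$, by (i) and (iv). Let

$$\mathcal A=\{(1+a)^{-1}\circ P_{a,\nu};\ (a,\nu)\text{ admissible}\}.$$

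Then $\inf_{\mathcal A}S\ge B^-(\varepsilon;S)/2>0$.

*Step 3: the contamination.* Fix an admissible pair $(a,\nu)$. Let $E=\{|w|\le L,\ |u|\le t/D\}$ and

$$h(w,u)=\big(n(w,u)-\nu^-(w)q(u)\big)I_E(w,u).$$

By (iv) and (5.9), $0\le h\le n$. The mass $m_1=\iint h$ satisfies

$$(1+\delta)m\le m_1\le P(|Y|\le t)\le3m.\tag{5.10}$$

For the upper bound, $P(|Y|\le t)\le2t\phi(0)/D=m(1-\delta)/(1-6\delta)$.

For the lower bound, condition on $Y=y$ with $|y|\le t$. The conditional mean and variance of $W$ are at most 1 in absolute value, so $|W|>L$ has conditional probability at most $2/L^2\le\delta$. By (iii), the integral of $\nu^-q$ over $E$ is $O(m^{3/2})$. Using (5.6) for $V_0$,

$$\frac{m_1}m\ge\frac{(1-\delta)^2}{(1+2\delta)(1-6\delta)}-o(1)\ge1+2\delta-o(1),$$

which proves (5.10).

Let $\pi(w)=m_1^{-1}\int h(w,u)\,du$, a probability density on $[-L,L]$. Put $\nu_0=\nu+m\pi$, so that $\int\nu_0=0$. Define $K$, in the coordinates $(w,u)$, by the density

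$$n(w,u)-h(w,u)+\nu_0(w)q(u)+(m_1-m)\pi(w)q^*(u).\tag{5.11}$$

This is nonnegative, because $n-h-\nu^-q\ge0$. Its marginal in $w$ is $\phi_a+\nu$. By (5.2),

$$G_{b^*}=\sigma_T\circ P_{a,\nu}.\tag{5.12}$$

The map $(w,u)\mapsto\eta w+du$ sends $n$ to $\phi$. Denote by $-f_0$, $f_1$ and $f_2$ the densities of the images of the other three terms of (5.11). Then $V_b^{-1}\circ G_b$ has the density

$$(1-\varepsilon)(\phi+\phi_{a'}+\nu'),\qquad\text{where }\nu'=-f_0+f_1+f_2.\tag{5.13}$$

It remains to show that $(a',\nu')$ is admissible. Indeed, (5.7), (5.12) and (5.13) then give the hypotheses of Lemma 2, with $c^*=(1+a)\sigma_T$ and $c_b=(1+a')V_b$.

*Step 4: conditions (i)–(iii).* By (5.8), the functions $f_0,f_1,f_2$ vanish for $|x|>\bar aL+8Q=L$. Also $\int\nu'=-m_1+(m_1-m)=-m$. This is (i).

Since $\int\nu_0=0$ and $\|\nu_0\|_*\le(C_0+L)m$, every Lipschitz function $\psi$ satisfies

$$\left|\int\psi\nu_0\right|\le\mathrm{Lip}(\psi)\,(C_0+L)m.\tag{5.14}$$

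If $\psi$ is 1-Lipschitz, then $w\mapsto\int\psi(\eta w+du)q(u)\,\mathrm du$ is $|\eta|$-Lipschitz. Hence $\|f_1\|_*\le\bar a(C_0+L)m$. By (5.10), $\|f_0\|_*+\|f_2\|_*\le5Lm$. Therefore

$$\|\nu'\|_*\le(\bar aC_0+6L)m=C_0m,$$

which is (ii).

Applying (5.14) to $w\mapsto d^{-1}q((x-\eta w)/d)$ gives a constant $C_1$ with

$$|f_1(x)|\le C_1a'm\qquad\text{for all }x.\tag{5.15}$$

So $\int(\nu')^-\le3m+2LC_1m\le\sqrt m$, which is (iii).

*Step 5: two bounds for $f_0$.* Let $\bar f$ be the density of the measure $P(R_b/V_b\in\cdot\,,\ |Y|\le t)$. Then $f_0\le\bar f\le\phi$.

Write $R_b=\theta Y+Z$, where $Z$ is centered normal, possibly degenerate, and independent of $Y$. Recall that $R_b=(1-s)Y+s\sigma_TW$, and note that $0\le\sigma_T\mathrm{Cov}(W,Y)/V_0^2\le1$. It follows that

$$|\theta-1|\le|s|,\qquad\delta/2\le\theta\le2,\qquad\mathrm{Var}(Z)\le s^2\sigma_T^2a^2\le\bar a\|b\|^2.$$

A convolution of two symmetric unimodal distributions is symmetric and unimodal (Wintner 1938). So $\bar f$ is symmetric and unimodal, and by (5.10)

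$$f_0(x)\le\min\left(\phi(x),\frac{3m}{2|x|}\right).\tag{5.16}$$

For the second bound, put $\omega^2=\sigma_b^2-\mathrm{Var}(Z)$, so that $1+(1-\bar a)\|b\|^2\le\omega^2\le\sigma_b^2$. The density of $\theta Y$ on the event $|Y|\le t$ is at most $\phi(0)/(\theta V_0)$ and vanishes outside $[-\theta t,\theta t]$. It is therefore bounded by

$$\frac\omega{\theta V_0}\exp\left(\frac{\theta^2t^2}{2\omega^2}\right)\phi_\omega.$$

Convolve with the distribution of $Z$ and rescale by $V_b$. Since $\omega/(\theta V_0)\le4a'/\delta$, one obtains

$$f_0\le\frac{4a'}\delta\exp\left(\frac{\theta^2t^2}{2\omega^2}\right)\phi_{a'}.$$

If $\|b\|\ge t$, the exponent is at most $2/(1-\bar a)$. If $\|b\|<t$, then $a'=O(m)$ and $\theta=1+o(1)$, and the exponential is at most $m^{-(1-\delta)}$. In both cases, for some constant $C_2$,

$$f_0\le C_2\max(a',m^\delta)\,\phi_{a'}.\tag{5.17}$$

*Step 6: condition (iv).* Choose a constant $0<a_1<\bar a$ with

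$$2a_1L\le\delta Q/3,\qquad C_1a_1\le\frac\delta{16Q},\qquad C_2a_1\le\gamma e^{-AL}.$$

Suppose first that $a'\le a_1$. The function $f_1$ vanishes for $|x|>dQ+a'L$. For $|x|\le dQ+a'L$ and $|w|\le L$ one has $|x-\eta w|\le2dQ$, so that

$$f_2(x)=\frac{m_1-m}{4dQ}\ge\frac{\delta m}{16Q}\ge|f_1(x)|$$

by (5.10) and (5.15). Thus $f_1+f_2\ge0$ everywhere. As $m^\delta\le a_1$, (5.17) gives $f_0\le\ell_{a'}$ on $[-L,L]$, and (iv) follows.

Suppose next that $a_1<a'\le\bar a$. Then $\ell_{a'}(0)\ge(\gamma/\bar a)\phi(0)>\phi(0)$. By continuity and compactness there is a constant $\zeta>0$ such that, for all $a'\in[a_1,\bar a]$,

$$\ell_{a'}\ge\phi+\zeta\ \text{ on }[-\zeta,\zeta]\qquad\text{and}\qquad\ell_{a'}\ge\zeta\ \text{ on }[-L,L].$$

By (5.15) and (5.16), $\nu'\ge-\phi-C_1m$ on $[-\zeta,\zeta]$, and $\nu'\ge-3m/(2\zeta)-C_1m$ elsewhere. For small $m$ this gives (iv). $\square$

*Proof of Proposition 3:* Write $S=S_{\varepsilon,c}$. It is affine equivariant, and it is finite because $M_c$ is. Note that the inequality defining $M_c(P)$ holds, for some $\mu$, at every $s>M_c(P)$.

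If $R\sim N(\mu,\sigma^2)$, then $|R|/\sigma$ is stochastically at least as large as the modulus of a standard normal variable. Hence

$$E[R^2I_\Omega]\ge\kappa_c\sigma^2\qquad\text{for every event }\Omega\text{ of probability at least }1-2/c^2.\tag{5.18}$$

*Step 1: no implosion.* Let $P\ge(1-\varepsilon)N(0,\sigma^2)$. Then $(0,\sigma)$ is adequate, so $\Sigma_\varepsilon(P)\ge\sigma$. Suppose that $(\mu,s)$ satisfies the inequality defining $M_c(P)$. Since $1-\varepsilon>1/2$, a variable $R\sim N(-\mu,\sigma^2)$ has $E\min(R^2,c^2s^2)\le s^2$. Thus $|R|>cs$ has probability at most $c^{-2}$, and (5.18) gives $s^2\ge\kappa_c\sigma^2$. It follows that $S\in\mathcal S_\varepsilon$ and that, for $G\in\mathcal G_\varepsilon$,

$$\Sigma_\varepsilon(G_b)\ge\sigma_b,\qquad S(G_b)\ge\sqrt{\kappa_c}\,\sigma_b.\tag{5.19}$$

*Step 2: the size of the responses.* Fix $L\ge2c$ and let $G\in\mathcal G_\varepsilon$. Below, the $o(\cdot)$ terms are uniform in $G$ and $p$.

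If $\Sigma_\varepsilon(G_0)\le\sqrt\rho$, then by (5.19) every minimizing sequence has $\limsup\|b_n\|\le3\sqrt{\rho/\kappa_c}=o(\rho)$. So assume that $G_0$ has an adequate pair $(\mu,\sigma)$ with $\sigma>\sqrt\rho$, and write $\Psi=N(\mu,\sigma^2)$.

Put $t=\sqrt{2\ln(1/m)}$ and $J=[-t,t]$, so that $\Phi(J)=1-o(m)$. Let $v>t$. Apply (2.3) to the two intervals forming $[-v,v]\setminus J$, and use $G_0\ge(1-\varepsilon)\Phi$ on $J$. Since $1/(1-\varepsilon)=2-m$, this yields

$$G(|Y|>v)\le(1-\varepsilon)\big\{\Psi([-v,v]^c)+\Psi(J)-m+o(m)\big\}.\tag{5.20}$$

Letting $v\to\infty$ gives $\Psi(J)\ge(1-o(1))m$. On the other hand, $2t\phi(0)=m\rho$, so that

$$\Psi(J)\le\frac{m\rho}\sigma\exp\left(-\frac{(|\mu|-t)_+^2}{2\sigma^2}\right)\le\frac{m\rho}{\sqrt{\sigma^2+(|\mu|-t)_+^2}}.$$

As $t=o(\rho)$, it follows that $\mu^2+\sigma^2\le(1+o(1))\rho^2$. Moreover $\Psi(J)\le m\sqrt\rho=o(1)$. Multiplying (5.20) by $2v$ and integrating over $t<v<L\rho$ now gives

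$$E_G\min(Y^2,L^2\rho^2)\le\big(\tfrac12+o(1)\big)\rho^2.\tag{5.21}$$

In particular, $G(|Y|>L\rho)\le L^{-2}$ and $M_c(G_0)\le(1+o(1))\rho$.

*Step 3: the size of the slope.* Let $s_0=\inf_bS(G_b)$ and $s^2=s_0^2+1$, so that $s\le(1+o(1))\rho$. It suffices to bound $\|b\|$ for all $b$ with $S(G_b)<s$. If $3\Sigma_\varepsilon(G_b)<s$, then $\|b\|\le s/3\le\rho/2$ by (5.19).

Otherwise $M_c(G_b)<s$, and some fit $f=\mu_1+b^tX$ satisfies

$$E_G\min\big((Y-f)^2,c^2s^2\big)\le s^2/2.\tag{5.22}$$

For every real $\lambda$ one has $M_c(G_{\lambda b})\ge s_0$, and therefore

$$E_G\min\big((Y-\lambda f)^2,c^2s^2\big)\ge s_0^2/2.\tag{5.23}$$

Let $\Omega=\{|Y-f|\le cs,\ |Y|\le L\rho\}$ and $\|Z\|_\Omega^2=E_G[Z^2I_\Omega]$. Outside $\Omega$, the integrand of (5.23) exceeds that of (5.22) by at most $c^2s^2I(|Y|>L\rho)$. Hence

$$\|Y-f\|_\Omega^2-\|Y-\lambda f\|_\Omega^2\le\tfrac12+c^2s^2/L^2.$$

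Choose $\lambda$ such that $\lambda f$ is the orthogonal projection of $Y$ on $f$ for this norm. The left-hand side then equals $\|f-\lambda f\|_\Omega^2$, and $\|\lambda f-Y/2\|_\Omega=\|Y\|_\Omega/2$. With (5.21),

$$\|f-Y/2\|_\Omega\le\left(\frac1{2\sqrt2}+\frac cL+o(1)\right)\rho.$$

Since $G\ge F_0/2$, (5.22) gives $F_0(\Omega^c)\le c^{-2}+o(1)\le2c^{-2}$. By (5.18),

$$\sqrt2\,\|f-Y/2\|_\Omega\ge\big(E_{F_0}[(f-Y)^2I_\Omega]\big)^{1/2}-\tfrac12\ge\sqrt{\kappa_c}\,\sigma_b-\tfrac12.$$

The last two inequalities show that

$$\|b\|\le\kappa_c^{-1/2}\left(\frac12+\frac{\sqrt2\,c}L+o(1)\right)\rho.$$

Let first $\varepsilon\uparrow1/2$ and then $L\to\infty$. $\square$

*Proof of the Corollary:* Letting $\delta\downarrow0$ in Proposition 2 and $c\to\infty$ in Proposition 3 gives $B_{\min}(\varepsilon)\sim\rho/2$, uniformly in $p$. By Lemma 1, the ratio $B_{\min}/B_{\rm LMS}$ is at most 1 and tends to $1/2$. In particular, it exceeds $1/4$ on an interval $(\varepsilon_0,1/2)$ which does not depend on $p$.

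On $(0,\varepsilon_0]$, the function $B_{\rm LMS}(\varepsilon)/\sqrt\varepsilon$ is bounded. This follows from Lemma 1 and from $B_{\rm LMS}(\varepsilon)\le B_2(\varepsilon_0;\mathrm{MVE}_{1/2})<\infty$. Proposition 1 then bounds the ratio from below on this interval as well. $\square$

## References

Berrendero JR, Mendes BVM, Tyler DE (2007) On the maximum bias functions of MM-estimates and constrained M-estimates of regression. *The Annals of Statistics* 35:13–40

Berrendero JR, Romo J (1998) Stability under contamination of robust regression estimators based on differences of residuals. *Journal of Statistical Planning and Inference* 70:149–165

Berrendero JR, Zamar RH (2001) Maximum bias curves for robust regression with non-elliptical regressors. *The Annals of Statistics* 29:224–251

Croux C, Haesbroeck G (2001) Maxbias curves of robust scale estimators based on subranges. *Metrika* 53:101–122

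Croux C, Rousseeuw PJ, Hössjer O (1994) Generalized S-estimators. *Journal of the American Statistical Association* 89:1271–1281

Davies PL (1995) Data features. *Statistica Neerlandica* 49:185–245

Donoho DL, Liu RC (1988) The "automatic" robustness of minimum distance functionals. *The Annals of Statistics* 16:552–586

He X, Simpson DG (1993) Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *The Annals of Statistics* 21:314–337

Huber PJ (1964) Robust estimation of a location parameter. *The Annals of Mathematical Statistics* 35:73–101

Maronna RA, Yohai VJ (1993) Bias-robust estimates of regression based on projections. *The Annals of Statistics* 21:965–990

Martin RD, Yohai VJ, Zamar RH (1989) Min-max bias robust regression. *The Annals of Statistics* 17:1608–1630

Martin RD, Zamar RH (1993) Bias robust estimation of scale. *The Annals of Statistics* 21:991–1017

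Rousseeuw PJ (1984) Least median of squares regression. *Journal of the American Statistical Association* 79:871–880

Rousseeuw PJ, Yohai VJ (1984) Robust regression by means of S-estimators. In: Franke J, Härdle W, Martin RD (eds.) *Robust and Nonlinear Time Series Analysis*. Springer, New York, pp. 256–272

Wintner A (1938) *Asymptotic distributions and infinite convolutions*. Edwards Brothers, Ann Arbor

Yohai VJ, Zamar RH (1993) A minimax-bias property of the least α-quantile estimates. *The Annals of Statistics* 21:1824–1842
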